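# Beating the Greedy Ratio for Weighted Set Cover by Randomized Search Heuristics Using a Multi-Objective Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Friedrich, He, Hebbinghaus, Neumann, and Witt proved that the evolutionary algorithms SEMO and global SEMO find an $(\ln m+1)$-approximation for weighted SETCOVER with $m$ elements and $n$ sets in an expected number of $\mathcal O(m^2n+mn\log(nc_{\max}))$ steps. We improve both the ratio and the runtime without changing the algorithms or the model. For every instance with sufficiently large $m$ and every initial search point, both algorithms reach the ratio
$$\ln m-\ln\ln m+\gamma+\ln 2-1+o(1)$$
in expected time $\mathcal O(mn\log(mnc_{\max}/\mathrm{OPT}))$. Here $c_{\max}$ is the largest cost and $\gamma$ is Euler's constant. This ratio is smaller than the worst-case ratio of the greedy algorithm by an unbounded additive term. For SEMO it is exact up to the $o(1)$ term, even with unlimited time. For every fixed integer $r\ge2$, global SEMO gains a further $\ln r$ in expected time $\mathcal O(mn^r\log m)$. On suitable instances, any larger constant gain takes $n^{r+1-o(1)}$ steps.

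## 1 Introduction

Approximation guarantees for randomized search heuristics are usually proved by showing that the heuristic can imitate a classical algorithm. The heuristic then inherits the guarantee of that algorithm. We ask whether a simple multi-objective evolutionary algorithm (EA) can have a better worst-case guarantee than the greedy algorithm it is known to imitate.

Our starting point is Theorem 10 of Friedrich et al. (2010). They treat weighted SETCOVER as a problem with two objectives, the cost and the number of uncovered elements. They show that SEMO and global SEMO obtain an $(\ln m+1)$-approximation in expected time $\mathcal O(m^2n+mn(\log n+\log c_{\max}))$. Their proof follows the greedy algorithm of Chvátal (1979), whose worst-case ratio on weighted instances is exactly the harmonic number $H_m=\ln m+\gamma+o(1)$.

This result has been extended in several directions. For a related algorithm, Yu et al. (2012) obtained the ratio $H_k$, where $k$ is the largest set size. They also obtained $H_k-(k-1)/(8k^9)$ for constant $k$ on instances closed under taking subsets. Submodular and more general covering problems were studied by Qian et al. (2015) and Zhang et al. (2022), and nearly complete covers by Crawford (2019). Qian et al. (2024) proved the ratio $\ln m+1$ for MAP-Elites. To our knowledge, no published guarantee for an EA is below $\ln m$ on all weighted instances with $m$ elements.

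The leading term $\ln m$ cannot be improved by a constant factor in polynomial time unless P = NP (Feige, 1998; Dinur and Steurer, 2014), but problem-specific algorithms are known to improve the second term. Slavík (1997) showed that the greedy algorithm has ratio $\ln m-\ln\ln m+\Theta(1)$ if all costs are equal. For arbitrary costs, the ratio $\ln m-\ln\ln m+\mathcal O(1)$ follows from a reduction of Cygan et al. (2008, Theorem 4.2) if the last $\mathcal O(\log m)$ elements are covered by dynamic programming. That method needs to know the sets, whereas SEMO only compares objective values. Our subject is what these heuristics achieve, and we do not claim a new ratio for polynomial-time algorithms in general.

Define
$$\alpha(m):=\ln m-\ln\ln m+\gamma+\ln2-1=\ln m-\ln\ln m+0.2703\ldots$$
We show that SEMO and global SEMO reach the ratio $\alpha(m)+o(1)$, as $m\to\infty$, for arbitrary positive costs. At the same time, the term $m^2n$ in the runtime drops to $mn\log m$, and the term depending on the costs is capped at $mn^2$. By flipping up to $r$ bits, global SEMO reaches $\alpha(m/r)+o(1)$, as $m/r\to\infty$, at the price of a factor of at most $n^{r-1}$ in the runtime bound. We prove matching lower bounds on these ratios. They hold under random initialization, on instances with repeated sets and $n\ge m^{35}$.

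The reason for the gain is as follows. A set covering a fraction $a$ of the uncovered elements lowers the logarithm of their number by at least $a+a^2/2$. The greedy rule ignores the quadratic term and may prefer many tiny sets, while a population profits from it. If an optimal cover consists of $t$ sets of equal cost, the resulting ratio is about $\ln(m/t)+\gamma-(\ln m)/(2t)$, which is largest for $t\approx(\ln m)/2$. This is the trade-off behind Slavík's result for unit costs. We show that for SEMO, unlike for the greedy algorithm, unequal costs do not worsen it.

Two further ingredients have predecessors. Grouping sets of neighboring costs into blocks is used by Cygan et al. (2008, Theorem 4.3). Saving time by waiting for a random member of an optimal solution, instead of the best set, is the idea of stochastic greedy (Mirzasoleiman et al., 2015); see Crawford (2021) for EAs.

The paper is organized as follows. Section 2 describes the algorithms and a drift lemma. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 concludes.

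## 2 Algorithms

An instance of SETCOVER consists of a ground set $S$ of size $m$ and subsets $C_1,\dots,C_n$ whose union is $S$. The subsets need not be distinct and have positive real costs $c_1,\dots,c_n$. A search point $x\in\{0,1\}^n$ selects some of them. Its cost is $p(x)=\sum_ic_ix_i$, and $u(x)$ is the number of elements it leaves uncovered. Let OPT be the minimum cost of a cover and put $W=c_{\max}/\mathrm{OPT}$. Then $nW\ge1$, and $W\le c_{\max}$ for integer costs.

As in Friedrich et al. (2010), both components of $f(x)=(u(x),p(x))$ are minimized. A point $y$ dominates $x$ if $f(y)\le f(x)$ componentwise and $f(y)\ne f(x)$.

ALGORITHM 1: *SEMO*

1. *Draw $x$ uniformly from $\{0,1\}^n$ and set $P=\{x\}$.*
2. *In each step:*
   - *Draw a parent uniformly from $P$ and flip one uniformly chosen bit to obtain $x'$.*
   - *Unless a member of $P$ dominates $x'$, remove all $z$ with $f(x')\le f(z)$ from $P$ and insert $x'$.*

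Global SEMO instead flips every bit independently with probability $1/n$.

The population has at most $m+1$ members. Hence a step selects a given member and flips exactly a given nonempty set of at most $k$ bits with probability at least $1/N_k$, where
$$N_k:=e(m+1)n^k .$$
This holds for global SEMO and all $k\ge1$, and for SEMO and $k=1$. The following lemma applies in the same cases. We call $\Psi\colon\{0,1\}^n\to[0,\infty]$ *monotone* if $f(y)\le f(x)$ implies $\Psi(y)\le\Psi(x)$.

LEMMA 1: *Let $\Psi$ be monotone and $\eta>0$. Suppose that for every $x$ with $0<\Psi(x)<\infty$ there is a set $Y$ of points at Hamming distance between $1$ and $k$ from $x$ such that $\Psi(y)\le\Psi(x)$ for all $y\in Y$ and*
$$\sum_{y\in Y}\Bigl(1-\frac{\Psi(y)}{\Psi(x)}\Bigr)\ge\eta .$$
*Let $0<\Psi_{\min}\le\Psi_{\max}<\infty$. If all positive values of $\Psi$ are at least $\Psi_{\min}$ and $P$ contains a point of value at most $\Psi_{\max}$, then $P$ contains a point of value $0$ after an expected number of at most $(N_k/\eta)(1+\ln(\Psi_{\max}/\Psi_{\min}))$ steps.*

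PROOF: Let $X=\min_{x\in P}\Psi(x)$. By monotonicity, $X$ never increases. Moreover, $X\le\Psi(y)$ holds after an offspring $y$ has been created, whether or not it is accepted. Considering the mutations of a minimizer into the points of $Y$, we see that $X$ decreases in one step by at least $\delta X$ in expectation, where $\delta=\eta/N_k$. By the multiplicative drift theorem (Doerr et al., 2012), such a process on a finite subset of $\{0\}\cup[\Psi_{\min},\Psi_{\max}]$ hits $0$ in expected time at most $(1+\ln(\Psi_{\max}/\Psi_{\min}))/\delta$. □

## 3 The SetCover Problem

Our main result is the following. Unless a parameter is declared fixed, all constants hidden in the asymptotic notation are absolute, as is the sufficiently large constant $m_0$.

THEOREM 1: *For every SETCOVER instance with $m\ge m_0$ and every initial search point, SEMO and global SEMO obtain a cover with approximation ratio at most*
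$$\ln m-\ln\ln m+\gamma+\ln2-1+\mathcal O\Bigl(\frac{\ln\ln m}{\sqrt{\ln m}}\Bigr)$$
*in expected time $\mathcal O\bigl(mn(\log m+\min\{n,\log(nW)\})\bigr)$.*

Given more time, global SEMO continues to improve.

THEOREM 2: *Let $r\ge1$ be an integer with $m/r\ge m_0$, and let $L=\ln(m/r)$. For every instance and every initial search point, global SEMO obtains a cover with approximation ratio at most $\alpha(m/r)+\mathcal O(\ln L/\sqrt L)$ in expected time $\mathcal O\bigl(mn^rL+mn\min\{n,\log(mnW)\}\bigr)$.*

We prove both theorems together, taking $r=1$ for SEMO. The run is divided into three phases. The first finds a point of negligible cost, the second covers all but about $rL^2$ elements, and the third covers the rest.

Scaling the costs does not affect the algorithms, so let $\mathrm{OPT}=1$. Renumber the sets so that $C_1,\dots,C_t$ is an optimal cover and $c_1\ge\dots\ge c_t$. For $J\subseteq\{1,\dots,t\}$, let $x\cup J$ be $x$ with all bits in $J$ set to one. Given $x$, assign each uncovered element to the first of $C_1,\dots,C_t$ that contains it, and let $u_j$ be the number of elements assigned to $C_j$. These nonnegative integers satisfy
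$$\sum_{j=1}^tu_j=u(x)\qquad\text{and}\qquad u(x\cup J)\le u(x)-\sum_{j\in J}u_j\quad\text{for all }J. \tag{1}$$

Split $\{1,\dots,t\}$ into blocks $B_1,B_2,\dots$ of $r$ consecutive indices, where the last block may be shorter. Let $w_g$ be the total cost of $B_g$. Then $\sum_gw_g=1$, and any $r$ or fewer sets of the optimal cover together cost at most $w_1$. Put
$$s=\sum_g\frac{w_g^2}{2(1+w_g)},\quad Q=\lceil L^2\rceil,\quad U=rQ,\quad \Lambda=\ln\frac mU=L-\ln Q,\quad \beta=(1-s)\Lambda+\frac2L .$$
We have $w_1^2/4\le s\le1/4$. Since $L$ is large, we also have $U<m$ and $1\le\beta\le L$.

LEMMA 2: *After an expected number of $\mathcal O(mn\min\{n,\log(mnW)\})$ steps, $P$ contains a point of cost at most $1/m$.*

PROOF: For $\theta>0$, let $\Psi(x)=p(x)$ if $p(x)\ge\theta$, and $\Psi(x)=0$ otherwise. The removals of single sets show that Lemma 1 applies with $k=\eta=1$. Taking $\theta=1/m$ and $\Psi_{\max}=nW$ gives the bound $\mathcal O(mn\log(mnW))$.

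Taking $\theta=2^h$ for $h\in\mathbb Z$ shows that the minimum cost in $P$ leaves the interval $[2^h,2^{h+1})$ in expected time $\mathcal O(mn)$. If this interval contains a value of $p$, then $\sum_{i:\,c_i<2^{h+1}}c_i2^{-h}\ge1$. On the other hand, each $i$ satisfies $\sum_{h:\,2^{h+1}>c_i}c_i2^{-h}<4$. Thus fewer than $4n$ of the intervals contain a value of $p$, which gives the bound $\mathcal O(mn^2)$. □

In the second phase, the algorithms pay only $1-s$ per unit decrease of $\ln u$. To show that this happens quickly, we use as potential the number of uncovered elements divided by the unspent part of a budget.

LEMMA 3: *Suppose that $P$ contains a point of cost at most $1/m$. After an expected number of $\mathcal O(mn^rL)$ further steps, it contains a point $x$ with*
$$u(x)\le U\qquad\text{and}\qquad p(x)\le\beta+w_1. \tag{2}$$

PROOF: For $u(x)>U$, let $\sigma(x)=\beta-p(x)-(1-s)\ln(u(x)/U)$. Define
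$$\Psi(x)=\begin{cases}0&\text{if $x$ satisfies (2)},\\ u(x)/\sigma(x)&\text{if } u(x)>U\text{ and }\sigma(x)>0,\\ \infty&\text{otherwise.}\end{cases}$$
In the second case we have $p(x)<\beta$, and $u/\sigma$ increases in both objectives. Hence $\Psi$ is monotone. A point of cost at most $1/m\le1/L$ either satisfies (2) or has $\sigma\ge1/L$, so its value is at most $mL$. All positive values are at least $U/\beta$. As $mL\beta/U\le e^L$, it suffices to verify the condition of Lemma 1 with $k=r$ and $\eta=1/3$.

Let $0<\Psi(x)<\infty$. Put $y_g=x\cup B_g$ and $a_g=\sum_{j\in B_g}u_j/u(x)$. By (1),
$$\sum_ga_g=1,\qquad u(y_g)\le(1-a_g)u(x),\qquad p(y_g)\le p(x)+w_g.$$
If $u(y_g)\le U$ for some $g$, then $\Psi(y_g)=0$ and we take $Y=\{y_g\}$. Otherwise all $a_g$ are less than $1$, and
$$\sigma(y_g)\ge\sigma(x)+\Delta_g,\qquad\text{where }\Delta_g:=-(1-s)\ln(1-a_g)-w_g .$$
For $0\le a<1$ and any $w$, we have $-\ln(1-a)\ge a+a^2/2\ge(1+w)a-w^2/2$. Therefore
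$$\sum_g\frac{\Delta_g}{1+w_g}\ge(1-s)\sum_ga_g-\sum_g\frac{w_g+w_g^2/2}{1+w_g}=(1-s)-(1-s)=0 .$$
Setting $z_g=a_g+\Delta_g/\sigma(x)$, we obtain
$$Z:=\sum_{g:\,z_g>0}z_g\ \ge\ \sum_g\frac{z_g}{1+w_g}\ \ge\ \sum_g\frac{a_g}{1+w_g}\ \ge\ \frac12 .$$

Let $Y$ consist of the $y_g$ with $z_g>0$. For these we have $a_g>0$ and thus $y_g\neq x$. They are distinct because the blocks are disjoint. They also satisfy $\sigma(y_g)/\sigma(x)\ge1-a_g+z_g>0$, so
$$\frac{\Psi(y_g)}{\Psi(x)}\le\frac{1-a_g}{1-a_g+z_g}\le\frac1{1+z_g}.$$
The sum in Lemma 1 is therefore at least $\sum_{g:\,z_g>0}z_g/(1+z_g)\ge Z/(1+Z)\ge1/3$. □

The third phase uses that the $u_j$ are integers. When few elements remain, only part of the optimal cover is needed to cover them. The saving is expressed by the nondecreasing function
$$\varphi(v)=\int_0^v\frac{\lfloor z\rfloor}{z^2}\,dz .$$
The identity $\int_1^\infty(z-\lfloor z\rfloor)z^{-2}\,dz=1-\gamma$ gives
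$$\varphi(v)\le\min\{\ln v,\ \ln v-1+\gamma+1/v\}\qquad\text{for }v\ge1. \tag{3}$$

LEMMA 4: *Let $\varepsilon=1/\sqrt L$, and suppose that $P$ contains a point satisfying (2). After an expected number of $\mathcal O(mnL+mn^r)$ further steps, it contains a cover of cost at most*
$$R:=\beta+1+3w_1+(\varepsilon+w_1)\ln(2Q)+\sum_gw_g\varphi(Qw_g).$$

PROOF: We define a price for covering an element when $v$ elements remain, show that the algorithms quickly finish at these prices, and then add up the prices.

For $\xi>0$, let $M(\xi)$ be the number of pairs $(j,i)$ of positive integers with $j\le t$ and $c_j/i>\xi$. The function $M$ is nonincreasing and right-continuous, tends to infinity as $\xi\to0$, and satisfies
$$M(\xi)\le\sum_{j=1}^t\lfloor c_j/\xi\rfloor\le1/\xi. \tag{4}$$
For integers $v\ge1$, let $\pi(v)$ be the least $\xi>0$ with $(1+\varepsilon)M(\xi)\le v$. Then $\pi$ is nonincreasing. Put $G(v)=\sum_{r<i\le v}\pi(i)$ and $\beta'=\beta+w_1+G(U)$. Consider the monotone function
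$$\Psi(x)=\begin{cases}0&\text{if } u(x)\le r\text{ and }p(x)\le\beta'+w_1,\\ u(x)&\text{if } r<u(x)\le U\text{ and }p(x)+G(u(x))\le\beta',\\ \infty&\text{otherwise.}\end{cases}$$
A point satisfying (2) has value at most $U$.

Let $0<\Psi(x)=v<\infty$. Call an index $j\le t$ *cheap* if $c_j\le u_j\pi(v)$, which implies $u_j\ge1$. If $j$ is not cheap, then all pairs $(j,i)$ with $i\le u_j$ are counted by $M(\pi(v))\le v/(1+\varepsilon)$. Hence the $u_j$ of the cheap indices sum to at least $\varepsilon v/2$.

Let $j$ be cheap and $y=x\cup\{j\}$. If $u(y)\le r$, then $\Psi(y)=0$ because $c_j\le w_1$. Otherwise $G(v)-G(u(y))\ge u_j\pi(v)\ge c_j$, so $\Psi(y)=u(y)$. In both cases $\Psi(y)\le v-u_j$. Lemma 1 applies with $k=1$, $\eta=\varepsilon/2$, and $\Psi_{\max}/\Psi_{\min}=Q$. It yields a point of value $0$ in expected time $\mathcal O(mn\sqrt L\log L)=\mathcal O(mnL)$.

From then on, $P$ always contains such a point $x$. At most $r$ indices have $u_j>0$. By (1), adding them gives a cover of cost at most $\beta'+2w_1=\beta+3w_1+G(U)$. This takes expected time at most $N_r$.

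It remains to bound $G(U)$. By (4), we have $\pi(v)\le(1+\varepsilon)/v\le2/r$ for $v>r$. Moreover, $\pi(v)>\xi$ implies $v<(1+\varepsilon)M(\xi)$. Thus
$$G(U)=\int_0^{2/r}\bigl|\{v: r<v\le U,\ \pi(v)>\xi\}\bigr|\,d\xi\le1+\int_{1/U}^{2/r}(1+\varepsilon)M(\xi)\,d\xi .$$
Every $j\in B_{g+1}$ has $c_j\le w_g/r$. Treating $B_1$ separately, we get from (4) that
$$(1+\varepsilon)M(\xi)\le\frac{\varepsilon+w_1}{\xi}+\sum_gr\Bigl\lfloor\frac{w_g}{r\xi}\Bigr\rfloor .$$
Integrating, with the substitution $z=w_g/(r\xi)$ in the $g$th summand, gives
$$G(U)\le1+(\varepsilon+w_1)\ln(2Q)+\sum_gw_g\varphi(Qw_g).\qquad\square$$

Expensive blocks help in the second phase and inexpensive ones in the third. We now determine the worst case.

PROOF OF THEOREMS 1 AND 2: The runtime bounds follow by adding those of Lemmas 2, 3, and 4. With $\zeta=\ln L/\sqrt L$, we have to show $R\le\alpha(m/r)+\mathcal O(\zeta)$.

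We have $w_1\le2\sqrt s\le s\sqrt L+1/\sqrt L$. Put $\Lambda'=\Lambda-\sqrt L\,(3+\ln(2Q))=L(1-\mathcal O(\zeta))$. Then
$$R\le\Lambda+1-s\Lambda'+\sum_gw_g\varphi(Qw_g)+\mathcal O(\zeta)=\Lambda+1+\sum_gw_gh(w_g)+\mathcal O(\zeta),$$
where
$$h(w)=\varphi(Qw)-\frac{\Lambda'w}{2(1+w)} .$$
We claim that
$$h(w)\le\ln Q-\ln(L/2)+\gamma-2+\mathcal O(\zeta)\qquad\text{for all }0<w\le1. \tag{5}$$
The right-hand side is $\ln L-\mathcal O(1)$. Using (3) and the fact that $L$ is large, we distinguish three cases.

- If $w\le L^{-3/2}$, then $h(w)\le\varphi(QL^{-3/2})\le\frac12\ln L+\mathcal O(1)$, which implies (5).
- If $w\ge L^{-1/2}$, then $h(w)\le\ln Q-\Lambda'/(4\sqrt L)<0$, which implies (5).
- Otherwise $Qw\ge\sqrt L$. Let $\lambda=\Lambda'/(2+2L^{-1/2})=(L/2)(1-\mathcal O(\zeta))$. Then
$$h(w)\le\ln Q-1+\gamma+L^{-1/2}+(\ln w-\lambda w),$$
and (5) follows from $\ln w-\lambda w\le-\ln\lambda-1$.

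Since $\sum_gw_g=1$ and $\Lambda+\ln Q=L$, we conclude that $R\le L-\ln L+\gamma+\ln2-1+\mathcal O(\zeta)$. □

The only properties of $u$ used above are (1) and that its values lie in $\{0,\dots,m\}$. Both hold for $u(x)=b(1^n)-b(x)$ whenever $b$ is an integer-valued, nondecreasing, submodular function with $b(0^n)=0$ and $b(1^n)=m$. Indeed, one may take $u_j=u(x\cup\{1,\dots,j-1\})-u(x\cup\{1,\dots,j\})$. Hence both theorems also hold for minimum cost submodular cover with integer values.

For global SEMO and $m=n$, the term $mn\log m$ in Theorem 1 is necessary. Take $n$ distinct singletons of unit cost. Until a point with at least $n-1$ ones appears, the dominance relation is the same as for VERTEXCOVER on the complete graph. By Theorem 3 of Friedrich et al. (2010), reaching such a point takes expected time $\Omega(n^2\log n)$.

## 4 A Class of Worst-Case Instances

We now show that the ratios of Section 3 are exact, including their constant terms.

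THEOREM 3: *Let $r\ge1$ be an integer, $m/r\ge m_0$, $L=\ln(m/r)$, and $n\ge m^{35}$. There are an instance with $m$ elements, $n$ sets, and integer costs at most $m^3+m$, and a number $\rho\ge\alpha(m/r)-\mathcal O(\ln L/L)$, such that the following holds under uniform random initialization.*

1. *With probability $1-\mathcal O(1/m)$, SEMO never creates a cover of cost less than $\rho\cdot\mathrm{OPT}$.*
2. *For every $\tau$, global SEMO creates such a cover within $\tau$ steps with probability at most $\mathcal O(1/m)+\tau(2L/n)^{r+1}$.*

The instance contains a good cover with $t=\lceil rL/2\rceil$ sets and a chain of misleading sets. The latter are priced so that adding up to $r$ good sets never pays off. Note that $r<t\le m$.

To define the prices, consider a directed multigraph on $\{0,\dots,m\}$. For each $i\in\{0,\dots,r\}$, it has an arc of length $i$ from $v$ to $v'$ whenever $v'\ge v-i\lceil v/t\rceil$. Let $F(v)$ be the distance from $m$ to $v$. Then $F(m)=0$ and $F(0)\le m$, and the arcs of length $0$ show that $F$ is nonincreasing.

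LEMMA 5: *We have $F(0)/t\ge\alpha(m/r)-\mathcal O(\ln L/L)$.*

PROOF: Put $z=r/t=(2/L)(1-\mathcal O(1/L))$. We use two increasing potentials, the first for large and the second for small arguments:
$$\Phi_1(v)=\frac{r\ln(v+t)}{-\ln(1-z)},\qquad\Phi_2(v)=\sum_{k=1}^v\frac1{\lceil(k+r)/(t-r)\rceil}.$$
Along an arc of length $i$ from $v$ to $v'$, each of them decreases by at most $i$. For $\Phi_1$ this follows from
$$v'+t\ge(v+t)(1-i/t)\ge(v+t)(1-z)^{i/r}.$$
For $\Phi_2$, let $h=\lceil v/t\rceil$. There are at most $ih$ integers $k$ with $v'<k\le v$. Each satisfies $k+r>(h-1)t-rh+r=(h-1)(t-r)$, and so contributes at most $1/h$.

Let $q=\lceil L\rceil$ and $V=q(t-r)$. Then $1\le V\le m$, since $L$ is large. A shortest path from $m$ to $0$ has an arc from a vertex at least $V$ to a vertex below $V$. Apply $\Phi_1$ to the part of the path ending with this arc, and $\Phi_2$ to the part beginning with it. As the arc is counted twice,
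$$F(0)\ge\Phi_1(m)-\Phi_1(V)+\Phi_2(V)-r .$$
We have $V+t\le(q+1)t$ and $\Phi_2(V)\ge(t-r)H_q-r$. Together with $H_q\ge\ln q+\gamma$, this gives
$$\frac{F(0)}t\ge\frac z{-\ln(1-z)}\bigl(L+\ln z-\ln(q+1)\bigr)+(1-z)(\ln q+\gamma)-2z .$$
The first factor is $1-1/L+\mathcal O(L^{-2})$. Hence the right-hand side is at least $L-1+\ln(2/L)+\gamma-\mathcal O(\ln L/L)$. □

Let $d(v)=m^2F(v)+m-v$. This function is strictly decreasing, and $d(m)=0$. The ground set is $S=\{1,\dots,m\}$, and there are two kinds of subsets.

- The $t$ residue classes modulo $t$ are called *columns*. Each occurs once and costs $m^2+m+1$.
- For $0\le v<m$, the set $D_v=\{v+1,\dots,m\}$ costs $d(v)$. Each $D_v$ with $v\ge1$ occurs $m^4$ times, and all remaining sets are copies of $D_0=S$.

We call the copies of $D_0$ *full* and all other sets *special*. There are $\ell\le m^5$ special sets. Lemma 5 gives $F(0)\ge2$, so $c_{\max}=d(0)\le m^3+m$.

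LEMMA 6: *If $y$ selects at most $r$ columns, then $p(y)\ge d(u(y))$. The inequality is strict if $y$ selects at least one column.*

PROOF: Suppose that $y$ selects $i$ columns. Let $v$ be the least index such that $y$ selects a copy of $D_v$, or $v=m$ if there is none. Then $p(y)\ge d(v)+i(m^2+m+1)$. If $i=0$, then $u(y)=v$ and we are done. If $i\ge1$, then $u(y)\ge v-i\lceil v/t\rceil$, so $F(u(y))\le F(v)+i$. Hence $d(u(y))\le d(v)+im^2+m<p(y)$. □

The initial search point selects about half of the columns. The next lemma shows that they are lost before they can be of use. Let $T$ be the first step whose offspring selects no full set, with $T=0$ if the initial point selects none.

LEMMA 7: *For both algorithms, with probability $1-\mathcal O(1/m)$, the population after step $T$ contains $0^n$ and none of its members selects a column.*

PROOF: We first bound how fast the cost decreases and then exclude three failure events.

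For $\tau<T$, the population after step $\tau$ consists of a single cover $x_\tau$. Let $Z_\tau=p(x_\tau)/d(0)$ for $\tau<T$, and $Z_\tau=0$ otherwise. This sequence is nonincreasing, and $Z_0\le n$. The removal of a single set either is accepted or makes the current step equal to $T$. Therefore
$$\mathrm E[Z_\tau]\le n\bigl(1-1/(en)\bigr)^\tau .$$
For $\tau<T$ we have $Z_\tau\ge1$, and $x_\tau$ has at most $Z_\tau+\ell$ ones. In particular, $\Pr(T>\tau)\le\mathrm E[Z_\tau]$, so $\mathrm E[T]=\mathcal O(n\log n)$. Put $T_0=\lceil17n\ln m\rceil$, which gives $(1-1/(en))^{T_0}\le m^{-6}$.

The first failure is $T\le2T_0$. Let $X$ count the full sets that are selected initially and whose bits are not flipped in the first $2T_0$ steps. Then
$$\mathrm E[X]=\tfrac12(n-\ell)(1-1/n)^{2T_0}=\Omega(nm^{-34})=\Omega(m).$$
The underlying indicator variables are independent for global SEMO. For SEMO they are pairwise negatively correlated, since $1-2/n\le(1-1/n)^2$. Chebyshev's inequality gives $\Pr(X=0)=\mathcal O(1/m)$, and $X>0$ implies $T>2T_0$.

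The second failure is that, for some $\tau$ with $T_0\le\tau<T$, step $\tau+1$ flips a special bit together with another bit that is one in $x_\tau$. Its probability is at most
$$\frac\ell{n^2}\sum_{\tau\ge T_0}\bigl(\mathrm E[Z_\tau]+\ell\Pr(T>\tau)\bigr)\le e\ell m^{-6}+\frac{\ell^2\,\mathrm E[T]}{n^2}=\mathcal O(1/m).$$

The third failure is that some special bit is never the only flipped bit in steps $T_0+1,\dots,2T_0$. Its probability is at most $\ell m^{-6}\le1/m$.

Assume that no failure occurs. In steps $T_0+1,\dots,T$, an offspring that gains a special set keeps all sets of its parent. It thus contains a full set and is rejected. Every special bit is flipped alone in one of the steps $T_0+1,\dots,2T_0$, all of which precede $T$. After that step the bit is zero in the current individual, and it stays zero. Consequently, neither the parent nor the offspring of step $T$ selects a special set. The offspring selects no full set either, so it is $0^n$. □

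PROOF OF THEOREM 3: Let $\rho=d(0)/\mathrm{OPT}$. The columns form a cover, so $\rho\ge(1-2/m)F(0)/t$. The claimed bound on $\rho$ follows from Lemma 5 and $m\ge e^L$.

Assume the event of Lemma 7. Every cover created up to step $T$ selects a full set and costs at least $d(0)$. From step $T$ on, $0^n$ remains in the population. For each $v<m$, a step creates a point consisting of a single copy of $D_v$ with probability at least $m^4/N_1$. This has happened for all $v$ after an expected number of at most $N_1/m^3=\mathcal O(n/m^2)$ steps. Each step flips a column bit with probability at most $t/n\le m/n$, regardless of the past. With probability $1-\mathcal O(1/m)$, therefore, no column bit is flipped during this period.

In that case, Lemma 6 and the strict monotonicity of $d$ show that the population at the end of the period has exactly the objective vectors $(v,d(v))$, $0\le v\le m$, and that no member selects a column. By Lemma 6, an offspring with at most $r$ columns preserves both properties, and it costs at least $d(0)$ if it is a cover.

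A cheaper cover can thus appear only once some step flips at least $r+1$ column bits. SEMO never does this. For global SEMO, using $t\le(r+1)L/2$, the probability per step is at most
$$\binom t{r+1}n^{-(r+1)}\le\Bigl(\frac{et}{(r+1)n}\Bigr)^{r+1}\le\Bigl(\frac{2L}n\Bigr)^{r+1}.$$
A union bound over $\tau$ steps completes the proof. □

Theorem 1 and Theorem 3 with $r=1$ show that the worst-case ratio of SEMO is $\alpha(m)+o(1)$. For global SEMO, the ratio depends on the degree of the polynomial time budget.

COROLLARY 1: *Fix a real number $k\ge2$ and let $m\to\infty$. Within $m^2n^k$ steps, global SEMO reaches the ratio $\alpha(m)-\ln\lfloor k\rfloor+o(1)$ on every instance with probability $1-o(1)$. Under uniform random initialization, there are instances with $n$ polynomial in $m$ on which, with probability $1-o(1)$, every cover created in this time has ratio at least $\alpha(m)-\ln\lfloor k\rfloor-o(1)$.*

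PROOF: Let $r=\lfloor k\rfloor$, so that $\alpha(m/r)=\alpha(m)-\ln r+o(1)$. The expected time in Theorem 2 is $\mathcal O(mn^r\log m)$, and Markov's inequality gives the first claim. For the second, apply Theorem 3 with $n=m^K$, where $K\ge35$ is a fixed integer with $K(r+1-k)>2$. □

## 5 Conclusions

The multi-objective model of SETCOVER does more than let a search heuristic imitate the greedy algorithm. With arbitrary positive costs, one-bit flips already give the asymptotic ratio $\ln m-\ln\ln m+\gamma+\ln2-1$, whereas the greedy algorithm only guarantees $H_m$. Once a point of negligible cost has been found, this takes an expected number of $\mathcal O(mn\log m)$ steps. The ratio is exact for SEMO up to $o(1)$, and a fixed polynomial budget lets global SEMO improve it only by an additive constant.

Our bounds are asymptotic, and we have not optimized $m_0$. The worst-case instances use many repeated sets. It remains open how well the two algorithms perform when $n$ is close to $m$.

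## References

Chvátal, V. (1979). A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3):233–235.

Crawford, V. G. (2019). An efficient evolutionary algorithm for minimum cost submodular cover. In *Proceedings of IJCAI 2019*. arXiv:1908.01029.

Crawford, V. G. (2021). Faster guarantees of evolutionary algorithms for maximization of monotone submodular functions. In *Proceedings of IJCAI 2021*. arXiv:1908.01230.

Cygan, M., Kowalik, Ł., Pilipczuk, M., and Wykurz, M. (2008). Exponential-time approximation of hard problems. arXiv:0810.4934.

Dinur, I., and Steurer, D. (2014). Analytical approach to parallel repetition. In *Proceedings of STOC 2014*, pp. 624–633.

Doerr, B., Johannsen, D., and Winzen, C. (2012). Multiplicative drift analysis. *Algorithmica*, 64(4):673–697.

Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652.

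Friedrich, T., He, J., Hebbinghaus, N., Neumann, F., and Witt, C. (2010). Approximating covering problems by randomized search heuristics using multi-objective models. *Evolutionary Computation*, 18(4):617–633.

Mirzasoleiman, B., Badanidiyuru, A., Karbasi, A., Vondrák, J., and Krause, A. (2015). Lazier than lazy greedy. In *Proceedings of AAAI 2015*, pp. 1812–1818.

Qian, C., Xue, K., and Wang, R.-J. (2024). Quality-diversity algorithms can provably be helpful for optimization. arXiv:2401.10539.

Qian, C., Yu, Y., and Zhou, Z.-H. (2015). On constrained Boolean Pareto optimization. In *Proceedings of IJCAI 2015*, pp. 389–395.

Slavík, P. (1997). A tight analysis of the greedy algorithm for set cover. *Journal of Algorithms*, 25(2):237–254.

Yu, Y., Yao, X., and Zhou, Z.-H. (2012). On the approximation ability of evolutionary optimization with application to minimum set cover. *Artificial Intelligence*, 180–181:20–33.

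Zhang, Y., Zhu, C., Tang, S., et al. (2022). Evolution is still good: Theoretical analysis of evolutionary algorithms on general cover problems. arXiv:2210.00672.
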